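# A reflection proof for exact least absolute values Potts estimation on the line and on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storath, Weinmann and Unser showed that a least absolute values Potts estimate of a real-valued or circle-valued signal of length $N$ can be computed exactly in $\mathcal O(KN)$ arithmetic operations. Here $K$ counts the distinct data values, together with their antipodes in the circular case. We give a short, self-contained proof. The reduction to finitely many values, previously obtained from medians on the segments of a partition, follows from the identity $|t-e|+|t+e|=2\max\{|t|,|e|\}$: a signal costs at least the average of its rounding to the nearest data values and the mirror image of that rounding. The argument is the same for both data spaces and needs no antipodes. It also covers the jump-constrained problem and the computation of estimates for all penalty parameters.

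*Keywords:* circle-valued data; dynamic programming; least absolute deviation; Potts estimator; reflection; rounding.

## 1. Introduction

Step-like signals occur in copy number profiles, in ion channel recordings and, with angles as values, in the motion of molecular motors. When the measurements contain outliers, it is natural to fit them in the sense of absolute deviations and to charge a fixed price for each step.

Let $X$ be the line $\mathbb R$ or the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Real numbers act on both spaces by addition, and the usual distance and the arc length distance are both given by

$$d(u,v)=\min\{|t| : t\in\mathbb R,\ u+t=v\}.$$

For data $y\in X^N$, weights $w_n\ge 0$ and a parameter $\gamma>0$, the Potts problem is to minimize

$$P_\gamma(x)=\gamma\,\|\nabla x\|_0+D(x),\qquad D(x)=\sum_{n=1}^N w_n\,d(x_n,y_n), \tag{$\mathcal P_\gamma$}$$

over $x\in X^N$. Here $\|\nabla x\|_0$ is the number of indices $n<N$ with $x_n\ne x_{n+1}$. The main theorem of Storath *et al.* (2017, Theorem 3) states that a certain Viterbi-type algorithm solves this non-convex problem exactly in $\mathcal O(KN)$ operations. This article gives a simpler proof of that theorem.

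### 1.1 *Prior and related work*

For real data, exact solvers that search over the position of the last jump are due to Friedrich *et al.* (2008) and Weinmann *et al.* (2015). Fearnhead & Rigaill (2019) treat robust losses by a recursion on functions of the last signal value. Storath *et al.* (2017) first confine the signal values to a finite set. They then apply the algorithm of Viterbi (1967) in the accelerated form of Felzenszwalb & Huttenlocher (2006).

Their reduction to a finite set has three steps. One fixes a jump set, observes that the best value on each segment is a weighted median, and locates a median in a finite set. On the line, the last step is a quoted classical fact. On the circle, it is proved by comparing the weights of two half-circles, which brings in the antipodes of the data. A related reduction for $L^1$-TV regularization, which modifies one segment at a time, appears in Storath *et al.* (2016).

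The last step can also be taken from location theory. Hakimi (1964) proved that a weighted sum of distances to the vertices of a network attains its minimum at a vertex. The usual explanation is that these distances are concave along each edge; see also Levy (1967). Applied to a cycle, this shows that some circular median is a data point. The value preservation of circular medians is also discussed by Storath & Weinmann (2018). Thus earlier results already imply that antipodes can be omitted. This route still passes through segments, medians and an analysis of the gaps between consecutive data values.

### 1.2 *Contributions*

Our contribution is a direct proof of the reduction. We round all entries of a signal to nearest data values, and we also move them by the same amounts in the opposite directions. Neither operation creates a jump, and one line of computation shows that the average error of the two results is at most the original error.

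No partitions or medians occur, the data need not be ordered, and the line and the circle are not distinguished. Existence of a minimizer is a conclusion of the argument, so no compactness is needed either. The proof also shows that rounding any minimizer gives a minimizer.

Averaging two opposite perturbations is a familiar device, for instance in half-integrality proofs such as that of Nemhauser & Trotter (1974). Our inequality is an instance of the concavity behind Hakimi's theorem. What we have not found in the literature is the choice of the whole rounding error as the perturbation, which completes the reduction in one step.

The algorithms are those of Storath *et al.* (2017). We verify them by standard dynamic programming arguments (Bellman, 1957), written out so that no proof depends on a cited result.

### 1.3 *Outline of the article*

Section 2 contains the reduction and the main theorem. Sections 3 and 4 use the same reduction for a bounded number of jumps and for all values of $\gamma$; they are not needed for the main theorem. The proofs are collected in the Appendix.

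## 2. Exact computation of the Potts estimator

Throughout, $V$ is any finite set with

$$\mathrm{Val}(y)=\{y_1,\dots,y_N\}\subseteq V\subseteq X,\qquad K=|V|.$$

Storath *et al.* (2017) take $V=\mathrm{Val}(y)$ on the line and $V=\mathrm{Val}(y)\cup(\mathrm{Val}(y)+\pi)$ on the circle. The choice $V=\mathrm{Val}(y)$ is admissible in both cases. As in their paper, arithmetic operations, comparisons and evaluations of $d$ have unit cost.

### 2.1 *Reduction of the search space by reflection*

For each $v\in X$, fix a real number $e(v)$ of least absolute value such that $v+e(v)\in V$. Ties may be broken arbitrarily, provided that the choice depends only on $v$. For $x\in X^N$, define the *rounding* $x^+\in V^N$ and its *mirror image* $x^-\in X^N$ by

$$x_n^\pm=x_n\pm e(x_n).$$

**Lemma 1.** For every $x\in X^N$,

$$\|\nabla x^\pm\|_0\le\|\nabla x\|_0\qquad\text{and}\qquad D(x^+)+D(x^-)\le 2D(x).$$

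Rounding alone can increase the error, and the mirror image need not lie in $V^N$. For example, take $X=\mathbb R$, $y=(0,1)$, $w=(2,1)$, $V=\{0,1\}$ and $x=(0.6,0.6)$. Then $x^+=(1,1)$ and $x^-=(0.2,0.2)$, and the errors of $x,x^+,x^-$ are $1.6$, $2$ and $1.2$. The lemma suffices because the mirror image, wherever it lies, cannot cost less than the infimum.

**Theorem 2.** The problem $(\mathcal P_\gamma)$ has a solution in $V^N$. Moreover, if $x$ is any solution, then so is $x^+$.

### 2.2 *The Viterbi recursion for the reduced problem*

Define tables $B^1,\dots,B^N\colon V\to\mathbb R$ by $B^1(v)=w_1d(v,y_1)$ and

$$B^n(v)=w_n\,d(v,y_n)+\min\Big\{B^{n-1}(v),\ \gamma+\min_{u\in V}B^{n-1}(u)\Big\},\qquad n=2,\dots,N. \tag{1}$$

Write $[u\neq v]$ for $1$ if $u\ne v$ and for $0$ otherwise. A signal is read off backwards by choosing

$$\hat x_N\in\operatorname*{argmin}_{u\in V}B^N(u),\qquad \hat x_{n-1}\in\operatorname*{argmin}_{u\in V}\big(B^{n-1}(u)+\gamma\,[u\ne\hat x_n]\big),\qquad n=N,\dots,2. \tag{2}$$

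### 2.3 *The complete solver*

> **Algorithm 1** (Storath *et al.*, 2017)
>
> 1. List $\mathrm{Val}(y)$ by scanning $y$ and appending each value not yet listed. Take this set as $V$, optionally adding the antipodes if $X=\mathbb T$. Alternatively, use a supplied list $V\supseteq\mathrm{Val}(y)$.
> 2. Fill the tables by (1), evaluating the inner minimum once per table.
> 3. Return $\hat x$ as given by (2).

The original pseudocode backtracks by subtracting $\gamma$ from the entry $B^{n-1}(\hat x_n)$ and then minimizing. This is the same as (2), because the two objectives differ by the constant $\gamma$.

**Theorem 3.** Let $X=\mathbb R$ or $X=\mathbb T$, and let $y\in X^N$, $w\in[0,\infty)^N$ and $\gamma>0$. However ties are broken, Algorithm 1 returns a global minimizer of $P_\gamma$ on $X^N$ in $\mathcal O(KN)$ operations.

## 3. The $J$-jump sparsity problem

For an integer $J\ge0$, consider the constrained problem

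$$\text{minimize } D(x)\ \text{ over } x\in X^N \text{ with } \|\nabla x\|_0\le J. \tag{$\mathcal P_J$}$$

By Lemma 1, rounding and mirroring both preserve the constraint, so the reduction carries over.

**Theorem 4.** The problem $(\mathcal P_J)$ has a solution in $V^N$.

To compute it, we let the tables count jumps. For $0\le j\le J$, put $C^{1,j}(v)=w_1d(v,y_1)$ and

$$C^{n,j}(v)=w_n\,d(v,y_n)+\min\Big\{C^{n-1,j}(v),\ \min_{u\in V}C^{n-1,j-1}(u)\Big\},\qquad n=2,\dots,N, \tag{3}$$

with $C^{n,-1}\equiv\infty$. The data term is charged in both branches. In Storath *et al.* (2017, Section 3.2) it appears in only one, apparently by a misprint.

**Theorem 5.** Recursion (3), followed by backtracking, yields solutions for all jump bounds $j=0,\dots,J$ in a total of $\mathcal O(KN(J+1))$ operations.

## 4. Potts estimates for all parameters

Let $L=\|\nabla y\|_0$. The solutions for the jump bounds $0,\dots,L$ contain a Potts estimate for every parameter.

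**Theorem 6.** In $\mathcal O(KN(L+1))$ operations one can compute signals $x^0,\dots,x^L$ and possibly empty intervals $I_0,\dots,I_L$ covering $(0,\infty)$ such that $x^j$ solves $(\mathcal P_\gamma)$ for every $\gamma\in I_j$.

Theorems 4, 5 and 6 correspond to Theorems 5, 6 and 8 of Storath *et al.* (2017). The terms $+1$ only account for the cases $J=0$ and $L=0$.

## 5. Conclusion

The finite search space behind the exact $L^1$-Potts solver rests on two facts. Applying one map to all entries of a signal creates no jumps. Rounding and its mirror image do not, on average, increase the distance to a data point. These facts replace the theory of medians on the line and on the circle, in both the penalized and the constrained problem.

## Appendix. Proofs

*Proof of Lemma 1.* If $x_n=x_{n+1}$, then $x^\pm_n=x^\pm_{n+1}$, which gives the first claim. For the second, fix $n$, put $e=e(x_n)$, and write $y_n=x_n+t$ with $|t|=d(x_n,y_n)$. Since $y_n\in V$, we have $|e|\le|t|$. Therefore

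$$d(x_n^+,y_n)+d(x_n^-,y_n)\le|t-e|+|t+e|=2\max\{|t|,|e|\}=2\,d(x_n,y_n).$$

Multiply by $w_n$ and sum over $n$. □

*Proof of Theorem 2.* Let $m=\min_{V^N}P_\gamma$ and $\mu=\inf_{X^N}P_\gamma$, so that $0\le\mu\le m<\infty$. By Lemma 1, every $x\in X^N$ satisfies

$$m+\mu\le P_\gamma(x^+)+P_\gamma(x^-)\le 2P_\gamma(x).$$

Taking the infimum over $x$ gives $m+\mu\le2\mu$, hence $m=\mu$. If $P_\gamma(x)=\mu$, the second inequality forces $P_\gamma(x^+)=\mu$. □

*Proof of Theorem 3.* As $\gamma>0$, the outer minimum in (1) equals $\min_{u\in V}\big(B^{n-1}(u)+\gamma[u\neq v]\big)$. Thus, for $x\in V^N$ and $n\geq2$,

$$B^n(x_n)-B^{n-1}(x_{n-1})\le\gamma\,[x_{n-1}\ne x_n]+w_n\,d(x_n,y_n),$$

with equality for $x=\hat x$ by (2). Summing over $n$ and adding $B^1(x_1)=w_1d(x_1,y_1)$ gives $B^N(x_N)\le P_\gamma(x)$, again with equality for $\hat x$. Hence

$$P_\gamma(\hat x)=B^N(\hat x_N)\le B^N(x_N)\le P_\gamma(x)\qquad\text{for all }x\in V^N.$$

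By Theorem 2, $\hat x$ is a minimizer on $X^N$. Each of the three steps of the algorithm takes $\mathcal O(K)$ operations per index $n$. □

This completes the proof of the main theorem. The remaining proofs concern Sections 3 and 4.

*Proof of Theorem 4.* The feasible set contains the constant signals with values in $V$, and by Lemma 1 it is closed under $x\mapsto x^\pm$. Let $m$ be the minimum of $D$ over the feasible signals in $V^N$, and let $\mu$ be its infimum over all feasible signals. Then $m+\mu\le D(x^+)+D(x^-)\le2D(x)$ for every feasible $x$, so $m=\mu$ as before. □

*Proof of Theorem 5.* For $n\geq 2$, the tuples in $V^n$ that end in $v$ and have at most $j$ jumps are exactly those obtained by appending $v$ to a tuple in $V^{n-1}$ of one of two kinds: one that ends in $v$ and has at most $j$ jumps, or one that has at most $j-1$ jumps. By induction, $C^{n,j}(v)$ is therefore the least value of $\sum_{i\le n}w_id(x_i,y_i)$ over these tuples.

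Store with each entry a predecessor attaining the minimum in (3). Following the predecessors from a smallest entry of $C^{N,j}$ gives an optimal signal in $V^N$ in $\mathcal O(K+N)$ operations. By Theorem 4, it is also optimal in $X^N$. There are $N(J+1)$ tables, each filled in $\mathcal O(K)$ operations by evaluating the inner minimum once. □

*Proof of Theorem 6.* Use Theorem 5 to compute solutions $x^0,\dots,x^L$ for the jump bounds $0,\dots,L$, and put $\epsilon_j=D(x^j)$. Then $\epsilon_L=0$, because $y$ has $L$ jumps. Define

$$I_j=\{\gamma>0:\ \gamma j+\epsilon_j\le\gamma i+\epsilon_i\ \text{ for } i=0,\dots,L\}.$$

These sets cover $(0,\infty)$. Each is an interval given by $L$ linear inequalities, so all are found in $\mathcal O((L+1)^2)$ operations, which is within the bound since $L+1\le N$. For $\gamma\in I_j$ and $x\in X^N$, put $i=\min\{\|\nabla x\|_0,L\}$. Then $D(x)\geq\epsilon_i$, and

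$$P_\gamma(x^j)\le\gamma j+\epsilon_j\le\gamma i+\epsilon_i\le P_\gamma(x).\qquad\square$$
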